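# Feasibility Check Procedures with an Optimal Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation observations are needed to decide which of $k$ systems satisfy $s$ stochastic constraints, when outputs are normal with unknown covariance. Zhou, Andradóttir, Kim, and Park (2025) prove that their procedure $\mathcal{IZR}$ is valid if the error probability $\alpha$ is divided by $k\sum_\ell T_\ell$, where $T_\ell$ counts the relaxed tolerance levels of constraint $\ell$. We first strengthen this theorem. Each $T_\ell\ge2$ can be replaced by a smaller explicit number, which stays bounded however many levels are placed in a given range. We then give a procedure, $\mathcal{IZP}$, that has the same guarantee, updates covariance estimates, and pools constraints. We bound its expected sample size on every problem and prove a matching minimax lower bound for unacceptable systems. The bounds are nonasymptotic and have absolute constants. They determine jointly the cost of the number of systems, the number of constraints, and the unknown distance to the thresholds.

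*Subject classification:* Simulation, Feasibility Determination, Sequential Testing, Expected Sample Size, Lower Bounds

## 1. Introduction

Ranking and selection uses simulation to compare finitely many systems. In its constrained form, one must determine which systems have expected performance below given thresholds. Andradóttir and Kim (2010) and Batur and Kim (2010) give fully sequential indifference-zone (IZ) procedures for this task. These are tuned to one tolerance level and are slow when a mean lies far from its threshold. Fan et al. (2016), Wang et al. (2024), and Cheng et al. (2025) develop procedures that can dispense with the tolerance level.

Zhou et al. (2025) run several relaxed tolerance levels together. Their main theorems establish the validity of $\mathcal{IZR}$ and of a two-level variant, $\mathcal{IZE}$, by a Bonferroni bound over systems, constraints, and levels. They do not bound the expected sample size or show how much of this correction is necessary.

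The sequential testing literature treats parts of this question. For one normal mean with known variance, Garivier and Kaufmann (2021) obtain the optimal leading term, with a remainder of order $\sqrt{\log(1/\alpha)}$. Pollak (1978) and Fellouris and Tartakovsky (2012) obtain higher-order minimax results as $\alpha\to0$, for a simple null hypothesis and a fixed family of alternatives. Farrell (1964) identifies the iterated-logarithm cost of a small unknown gap. Agrawal et al. (2026) treat the small-$\alpha$ and small-gap limits in great generality, but separately and to leading order. Covariance-based sequential tests of a mean vector appear in Lindon (2026) and in arXiv:2612.14533. We know of no earlier matching bounds that hold uniformly in the number of systems, the number of constraints, and the range of gaps.

In this paper, we first show that $\mathcal{IZR}$ needs a smaller correction than the one proved for it (Theorem 1). For example, all levels between $\epsilon_\ell$ and $\xi\epsilon_\ell$ together count as at most $2+\sqrt{2(n_0-1)/\pi}\,\log\xi$ levels, where $n_0$ is the first-stage sample size.

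We then introduce an IZ procedure with pooling, $\mathcal{IZP}$, prove its validity (Theorem 2), and bound its expected sample size (Theorem 3). Our main result is Theorem 4. Suppose an unacceptable system lies at Mahalanobis distance $\delta\in[1/\xi,1]$ from the desirable region, and $m$ constraints determine that distance. Then $\mathcal{IZP}$ takes on average at most
$$
\frac{x_0+\frac m2\log(1+x_0/m)+11m}{\frac12\log(1+\delta^2)},
\qquad x_0=\log\frac k\alpha+m\log\frac sm+\log\log\xi,
$$
observations from it. Under the conditions of the theorem, no valid procedure improves the numerator in the worst case, apart from a term $O(m)$ and a factor $1-O(\alpha+\sqrt{\alpha/k})$.

Several tools are borrowed. Lemma 1 uses the symmetry of Lorden's (1976) 2-SPRT, and Lemma 2 is a tangent approximation in the sense of Lerche (1986). The martingale in Lemma 3 is known; see Lai (1976), Wang and Ramdas (2023), and Lindon (2026). Batur and Kim (2010) aggregate constraints by a linear combination, Kaufmann et al. (2018) spread an error budget over subsets, and Zhao and Eckman (2026) screen systems with confidence regions. Our lower bound adapts the redundancy argument of Rissanen (1984).

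Section 2 fixes notation. Section 3 sharpens the guarantee of $\mathcal{IZR}$, and Section 4 analyzes $\mathcal{IZP}$. Section 5 evaluates the bounds numerically, and Section 6 concludes.

## 2. Background

An observation from system $i\in\{1,\dots,k\}$ is a vector $Y_{ij}=(Y_{i1j},\dots,Y_{isj})$. We write $N_i$ for the number of observations taken from system $i$.

**Assumption 1.** For each $i$, the vectors $Y_{i1},Y_{i2},\dots$ are iid normal with unknown mean $y_i$ and unknown positive definite covariance matrix $\Sigma_i$, whose diagonal entries are $\sigma_{i\ell}^2$.

Let $q_\ell$ be the thresholds and $\epsilon_\ell>0$ the tolerance levels. System $i$ is *desirable* if $y_{i\ell}\le q_\ell-\epsilon_\ell$ for all $\ell$, and *unacceptable* if $y_{i\ell}\ge q_\ell+\epsilon_\ell$ for some $\ell$. The event $\mathrm{CD}$ is that all desirable systems are declared feasible and all unacceptable ones infeasible. The event $\mathrm{CD}_{i\ell}$ is its analogue for constraint $\ell$ of system $i$, run in isolation until decided. Its complement is $\mathrm{ICD}_{i\ell}$.

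Put $\alpha_k=1-(1-\alpha)^{1/k}$ for independent systems and $\alpha_k=\alpha/k$ otherwise. Put $L=\log(k/\alpha)$, so that $\log(1/\alpha_k)\le L$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

We describe $\mathcal{IZR}$ with its recommended parameter $c=1$. For $\eta>0$, let
$$
\nu=n_0-1,\qquad h^2=2\eta\nu,\qquad \beta=\tfrac12(1+2\eta)^{-\nu/2},\qquad
R(r;\epsilon)=\max\Big\{0,\frac{h^2S_{i\ell}^2}{2\epsilon}-\frac{\epsilon r}2\Big\},
$$
where $S_{i\ell}^2$ is the sample variance of the first $n_0$ observations. Constraint $\ell$ has $T_\ell$ levels, the smallest being $\epsilon_\ell$ and the largest $\xi_\ell\epsilon_\ell$. At each level $\epsilon$, subroutines $\mathcal{F_U}$ and $\mathcal{F_D}$ follow, respectively,
$$
\sum_{j\le r}\big(Y_{i\ell j}-(q_\ell+\epsilon_\ell-\epsilon)\big)
\quad\text{and}\quad
\sum_{j\le r}\big(Y_{i\ell j}-(q_\ell-\epsilon_\ell+\epsilon)\big),\qquad r\ge n_0 .
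$$
Each votes when its sum first leaves $(-R,R)$: feasible at a lower exit, infeasible at an upper exit. The constraint is decided as soon as the two votes at some level agree.

Theorem 1 of Zhou et al. (2025) states that the calibration $\beta\sum_\ell T_\ell=\alpha_k$ ensures
$$
\mathbf P\Big\{\bigcap_{i=1}^k\bigcap_{\ell=1}^s\mathrm{CD}_{i\ell}\Big\}\ge1-\alpha. \tag{1}
$$

## 3. Indifference-Zone Relaxation with a Smaller Correction

### 3.1 Calibration of $\mathcal{IZR}$

We keep the procedure and change only the choice of $\eta$. Let
$$
\tilde h^2=\frac{h^2}{1+2\eta}=\nu\big(1-(2\beta)^{2/\nu}\big)\le\min\Big\{\nu,\ 2\log\frac1{2\beta}\Big\}.
$$
Define the effective number of levels by $\kappa_\ell=\min\{\kappa_\ell',\kappa_\ell''\}$, where
$$
\kappa_\ell'=\sum_{j=0}^{\lceil\nu/2\rceil}\frac{(\log T_\ell)^j}{j!},
\qquad
\kappa_\ell''=2+\sqrt{2/\pi}\;\tilde h\log\xi_\ell .
$$
The first expression is strictly less than $T_\ell$ when $T_\ell\ge2$. The second does not involve $T_\ell$.

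### 3.2 Statistical Guarantee of $\mathcal{IZR}$

Fix $i$ and $\ell$, drop these indices from $Y,y,q,S,\sigma$, and put $b=hS/\sigma$. Reflecting the data about $q$ exchanges the subroutines. It therefore suffices to treat $y\ge q+\epsilon_\ell$, where the error is a feasible decision.

The sum of $\mathcal{F_D}$ never exceeds that of $\mathcal{F_U}$. Hence a feasible decision at level $\epsilon$ occurs at the stage $r$ at which $\mathcal{F_U}$ votes, and then
$$
\sum_{j\le r}\big(Y_j-(q+\epsilon_\ell-\epsilon)\big)\le-R(r;\epsilon). \tag{2}
$$
The partial sums for $r\ge n_0$ are independent of $S$.

**Lemma 1.** *Under Assumption 1, $\mathbf P\{\mathrm{ICD}_{i\ell}\mid S\}\le\frac12\min\{1,\ T_\ell e^{-b^2/2}\}$.*

*Proof.* For the partial sums stopped at stage $r$, the likelihood ratio of mean $y$ to mean $y'$ is
$$
\exp\Big\{\sigma^{-2}\Big[(y-y')\sum_{j\le r}(Y_j-y')-\tfrac r2(y-y')^2\Big]\Big\}.
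$$
Take $y'=q+\epsilon_\ell-\epsilon$, so that $y-y'\ge\epsilon$. On (2), the ratio is at most $\exp\{-(\epsilon R+r\epsilon^2/2)/\sigma^2\}\le e^{-b^2/2}$. Under $y'$, a feasible vote of $\mathcal{F_U}$ at level $\epsilon$ has probability $1/2$ by symmetry. Summing over levels gives the bound $\frac12T_\ell e^{-b^2/2}$.

Now take $y'=q$. Since (2) implies $\sum_{j\le r}(Y_j-q)\le0$, the ratio is at most 1 at a feasible decision. Under $y'=q$, that decision has probability $1/2$. ∎

**Lemma 2.** *Under Assumption 1, if $y\ge q+\epsilon_\ell$, then*
$$
\mathbf P\big\{(2)\text{ holds for some }r\ge n_0\text{ and }\epsilon\in[\epsilon_\ell,\xi_\ell\epsilon_\ell]\ \big|\ S\big\}
\le e^{-b^2/2}\Big(1+\frac{b\log\xi_\ell}{\sqrt{2\pi}}\Big).
$$

*Proof.* Given $S$, the sums $\sum_{j\le r}(y-Y_j)/\sigma$, $r\ge n_0$, have the law of a standard Brownian motion $W$ at those times. With $\gamma=\epsilon/\sigma$, inequality (2) implies that $W$ reaches the line $b^2/(2\gamma)+\gamma t/2$.

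The first passage time to a line $a+ct$ with $a>0$ has density $at^{-3/2}\phi((a+ct)/\sqrt t)$, by the Bachelier–Lévy formula. For our line, substituting $t=(b/\gamma)^2e^{2u}$ gives the density
$$
e^{-b^2/2}\,b\,e^{-u}\phi(b\sinh u),\qquad u\in\mathbb R .
$$
On a symmetric interval we may replace $e^{-u}$ by $\cosh u$. The mass of $[-\lambda,\lambda]$ is therefore $e^{-b^2/2}(2\Phi(b\sinh\lambda)-1)$, and the total mass is $e^{-b^2/2}$.

Take $n+1$ geometrically spaced levels spanning the range, with ratio $e^{2\lambda}$, where $\lambda=(\log\xi_\ell)/(2n)$. Lines with parameters $\gamma,\gamma'$ meet at $t=b^2/(\gamma\gamma')$. So each interior line is lowest when its own variable $u$ lies in $[-\lambda,\lambda]$. The two extreme lines are lowest on $(-\infty,\lambda]$ and $[-\lambda,\infty)$.

A first passage to the lower envelope is a first passage to the line that is then lowest. Its probability is thus at most
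$$
e^{-b^2/2}\big[1+n\big(2\Phi(b\sinh\lambda)-1\big)\big],
$$
which tends to the stated bound as $n\to\infty$.

Finally, fix $b'<b$. A path that reaches any line in the range also reaches, for every large $n$, a grid line built with $b'$. Apply Fatou's lemma and let $b'\uparrow b$. ∎

**Theorem 1.** *Under Assumption 1, $\mathcal{IZR}$ satisfies (1) whenever $\beta\sum_\ell\kappa_\ell\le\alpha_k$. If $\beta\sum_\ell\kappa''_\ell\le\alpha_k$, then (1) holds even when the relaxed levels are chosen from the fixed ranges $[\epsilon_\ell,\xi_\ell\epsilon_\ell]$ by an arbitrary data-dependent rule.*

*Proof.* We have $b^2=2\eta\chi^2_\nu$. Put $\tilde b=b/\sqrt{1+2\eta}$. Rescaling the chi-squared density gives $\mathbf E[e^{-b^2/2}F(b)]=2\beta\,\mathbf E F(\tilde b)$ for every $F\ge0$.

The variable $\tilde b^2/2\le\chi_\nu^2/2$ is stochastically smaller than a standard gamma variable $G$ with shape $\lceil\nu/2\rceil$. Lemma 1 then gives
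$$
\mathbf P\{\mathrm{ICD}_{i\ell}\}\le\beta\,\mathbf E\min\{e^G,T_\ell\}
=\beta\Big(1+\int_0^{\log T_\ell}e^x\,\mathbf P\{G>x\}\,dx\Big)=\beta\kappa'_\ell .
$$
Since $\mathbf E\tilde b\le\tilde h$, the event in Lemma 2 has probability at most $\beta\kappa''_\ell$. It contains $\mathrm{ICD}_{i\ell}$ however the levels are chosen, and it depends only on system $i$.

Sum over $\ell$. Then multiply the success probabilities over independent systems, or use a union bound over dependent ones. ∎

### 3.3 Impact of the Levels and the First Stage

The second part of Theorem 1 permits levels to be estimated without discarding observations. It also permits sharing data across systems and constraints for this purpose, which Zhou et al. (2025) propose as future work.

Recalibration does not remove the cost of a fixed first stage. A vote at stage $r$ requires
$$
r\Big(\sup_n|\bar Y_n-q|+\tfrac32\xi_\ell\epsilon_\ell\Big)\ge\frac{h^2S^2}{2\xi_\ell\epsilon_\ell},
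$$
where $\bar Y_n$ is the sample mean. For fixed $n_0$ and fixed levels, $N_i/h^2$ is therefore bounded below by a positive random variable that does not depend on $k$ or $\alpha$. So $\mathbf EN_i$ grows at least like $(k/\alpha)^{2/\nu}$. The same argument applies to $\mathcal{IZE}$. The next procedure reduces this growth to $\log(k/\alpha)$.

## 4. Indifference-Zone Procedure with Pooling

### 4.1 Procedure $\mathcal{IZP}$

Fix a system and drop its index. For a set $J$ of $m\ge1$ constraints, let $\bar Y_J$ and $V_J$ be the sample mean and sample covariance matrix (with divisor $r$) of those coordinates after $r>m$ observations. Define
$$
t_{J,r}(z)=(\bar Y_J-z)^\top V_J^{-1}(\bar Y_J-z),\qquad
M_{m,r}(t;g)=(1+rg)^{\frac{r-m}2}\Big(1+\frac{rg}{1+t}\Big)^{-\frac r2}.
$$
The function $M_{m,r}$ increases in $t$. Give $J$ the weight $w_J=\big[m(m+1)\binom sm\big]^{-1}$. Then
$$
\sum_Jw_J\le1,\qquad \log(1/w_J)\le m\log(s/m)+2m .
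$$

Each $J$ has a nonempty countable list of *levels* $\gamma>0$, measured in standard deviations. They carry positive weights $p_J(\gamma)$ with sum at most 1. We say that $J$ *excludes* a closed set $\mathcal Z\subset\mathbb R^m$ at stage $r>m$ if
$$
\sum_\gamma p_J(\gamma)\,M_{m,r}\Big(\min_{z\in\mathcal Z}t_{J,r}(z);\ \frac{\gamma^2}m\Big)\ge\frac1{\alpha_kw_J}. \tag{3}
$$

**Algorithm 1: Procedure $\mathcal{IZP}$** (run for each system)

- **[Setup]** Fix $\alpha$, the thresholds, and the tolerance levels.
- **[Initialization]** Take two preliminary observations and compute their sample standard deviations $S_\ell$. Choose the levels and weights, possibly using these observations. Set the two observations aside and put $r=0$.
- **[Feasibility Check]** Take one observation and increase $r$ by one. If some $J$ excludes $\{z:z_\ell\le q_\ell-\epsilon_\ell\text{ for all }\ell\in J\}$, declare the system infeasible and stop. Otherwise, permanently mark each $\ell$ for which $\{\ell\}$ excludes $[q_\ell+\epsilon_\ell,\infty)$.
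- **[Stopping Condition]** If every constraint is marked, declare the system feasible and stop. Otherwise repeat the check.

The *default levels* need no tuning. Every $J$ uses $\gamma=2^\tau$, $\tau\in\mathbb Z$, with weights $[3(1+|\tau|)(2+|\tau|)]^{-1}$, which sum to $1/2$. A singleton $\{\ell\}$ also uses $\gamma=2^\tau\epsilon_\ell/S_\ell$ with the same weights.

**Remark 1.** Checking every $J$ takes time exponential in $s$. One may check any family that contains the singletons. Validity is unaffected, and the bounds below hold for every $J$ that is checked.

### 4.2 Statistical Guarantee of $\mathcal{IZP}$

We include a proof of the following known fact.

**Lemma 3.** *Under Assumption 1, $M_{m,r}(t_{J,r}(y_J);g)$, $r>m$, is a nonnegative martingale with mean one, in a filtration that does not depend on $g$.*

*Proof.* By affine invariance, take $y_J=0$ and identity covariance $\mathbf I$. Write the $r\times m$ data matrix as $BA$, where $A$ consists of its first $m$ rows. The $\sigma$-fields generated by $B$ increase with $r$.

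Suppose the columns of the data matrix are iid $N(0,\Omega)$. The change of variables has Jacobian $|\det A|^{r-m}$. Integrating out $A$ shows that the last $r-m$ rows of $B$ have density
$$
c_{r,m}\,(\det\Omega)^{-m/2}\det(B^\top\Omega^{-1}B)^{-r/2}.
$$
The true law has $\Omega=\mathbf I$. Adding one common $N(0,g\mathbf I)$ vector to all observations gives $\Omega=\mathbf I+g\mathbf 1\mathbf 1^\top$, with determinant $1+rg$.

With $t=t_{J,r}(0)$, we have $\mathbf 1^\top B(B^\top B)^{-1}B^\top\mathbf 1=rt/(1+t)$. Hence
$$
\frac{\det(B^\top\Omega^{-1}B)}{\det(B^\top B)}=\frac{1+rg/(1+t)}{1+rg}.
$$
Thus $M_{m,r}(t;g)$ is the likelihood ratio process of the two laws of $B$. ∎

**Theorem 2.** *Under Assumption 1, for any levels and weights, $\mathcal{IZP}$ terminates almost surely. With probability at least $1-\alpha$, no set containing the true mean is ever excluded for any system. In particular, $\mathbf P\{\mathrm{CD}\}\ge1-\alpha$ and (1) holds.*

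*Proof.* Condition on the preliminary observations of the system. Suppose $J$ excludes a set containing $y_J$. By monotonicity, the weighted sum of the martingales in Lemma 3 then reaches $1/(\alpha_kw_J)$. By Ville's maximal inequality, this has probability at most $\alpha_kw_J$. Sum over $J$ and combine systems as in Theorem 1.

Every constraint satisfies $y_\ell>q_\ell-\epsilon_\ell$ or $y_\ell<q_\ell+\epsilon_\ell$. Termination therefore follows from Lemma 4 below. ∎

### 4.3 Expected Sample Size of $\mathcal{IZP}$

For $\delta,x>0$, define
$$
I(\delta)=\tfrac12\log(1+\delta^2),\qquad
B_m(\delta,x)=\frac{x+\frac m2\log(1+x/m)+5m}{I(\delta)}+3m .
$$
For a standard normal $G$, let
$$
\zeta=\frac12-\frac{(1-\delta G)^2}{2(1+\delta^2)}.
$$
Direct calculation gives
$$
\zeta\le\tfrac12,\qquad \mathbf E\zeta=0,\qquad
\operatorname{Var}\zeta=\frac{\delta^2+\delta^4/2}{(1+\delta^2)^2}\le 2I(\delta)\le\delta^2. \tag{4}
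$$

**Lemma 4.** *Let $|J|=m$ and $\mathcal Z\subset\{z:a^\top z\le c\}$, and suppose $\delta=(a^\top y_J-c)/\sqrt{a^\top\Sigma_Ja}>0$. For $g,x>0$, let $N$ be the first $r>m$ with $\log M_{m,r}(\min_{\mathcal Z}t_{J,r};g)\ge x$. Then $n=\mathbf EN$ is finite and, with $I=I(\delta)$,*
$$
In\le x+\frac m2\log(1+gn)+\frac{3\delta^2}{2g}+1+I. \tag{5}
$$
*If $\delta^2\le mg\le4\delta^2$, then $n\le B_m(\delta,x)$.*

*Proof.* Put $U_j=(a^\top Y_{J,j}-c)/\sqrt{a^\top\Sigma_Ja}=\delta+G_j$, with sample mean $\bar U$ and sample variance $V_U$ (divisor $r$). Let $\zeta_j$ correspond to $G_j$, and put $Z_r=\sum_{j\le r}\zeta_j$.

By the Cauchy–Schwarz inequality, $t:=\min_{\mathcal Z}t_{J,r}\ge(\bar U_+)^2/V_U$. Therefore
$$
\frac1{1+t}\le\frac1{1+(\bar U_+)^2/V_U}=\min_{\lambda\ge0}\frac1r\sum_{j\le r}(1-\lambda U_j)^2\le\frac{1-2Z_r/r}{1+\delta^2},
$$
where the last step takes $\lambda=\delta/(1+\delta^2)$. Hence $\log M_{m,r}\ge\Gamma_r$, where
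$$
\begin{aligned}
\Gamma_r&=\frac{r-m}2\log(1+rg)-\frac r2\log\Big(1+\frac{g(r-2Z_r)}{1+\delta^2}\Big)\\
&=rI-\frac m2\log(1+rg)-\frac r2\log\Big(1+\frac{\delta^2-2gZ_r}{1+rg}\Big).
\end{aligned}
$$
The first line shows that $\Gamma_m\le0$. Thus $\Gamma_r<x$ for all $m\le r<N$.

Let $Z^*=\sup_{r\ge0}(Z_r-r\delta^2)$. Applying $\log(1+u)\le u$ to the second line gives
$$
\begin{aligned}
\Gamma_r&\ge rI+Z_r-\frac{Z_r}{1+rg}-\frac m2\log(1+rg)-\frac{\delta^2}{2g}\\
&\ge rI+Z_r-Z^*-\frac m2\log(1+rg)-\frac{3\delta^2}{2g}.
\end{aligned}
$$
A random walk whose increments have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$ (Kingman 1962). So (4) gives $\mathbf EZ^*\le1/2$.

Let $N'=\min\{N,n_1\}$ with $n_1>m$. Apply the last display at $r=N'-1$, and add the next increment of $rI+Z_r$, which is at most $I+1/2$. This yields
$$
N'I+Z_{N'}\le x+\frac m2\log(1+gN')+\frac{3\delta^2}{2g}+Z^*+I+\frac12 .
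$$
Wald's identity and Jensen's inequality give (5) for $\mathbf EN'$. This bounds $\mathbf EN'$ uniformly in $n_1$, and monotone convergence gives (5) for $n$.

For the last claim, put $u=In/m$ and $u_0=x/m+5/2+2I$. Since $\delta^2\le2Ie^{2I}$, we have $1+gn\le e^{2I}(1+8u)$. So (5) implies
$$
u\le u_0+\tfrac12\log(1+8u).
$$
From $\frac12\log(1+8u)\le u/2+0.61$ we get $u\le2u_0+1.22$. Consequently
$$
1+8u\le21u_0\le52.5\,(1+x/m)(1+I).
$$
Substituting back gives $u\le x/m+\frac12\log(1+x/m)+4.5+2.5I$. ∎

Define
$$
\delta_J=\max_{a\in[0,\infty)^J\setminus\{0\}}\frac{\sum_{\ell\in J}a_\ell(y_\ell-q_\ell+\epsilon_\ell)}{\sqrt{a^\top\Sigma_Ja}},
\qquad
\delta'_\ell=\frac{q_\ell+\epsilon_\ell-y_\ell}{\sigma_\ell}.
$$
When positive, $\delta_J$ is the Mahalanobis distance from $y_J$ to the desirable region. Put $\psi(u)=\log3+2\log(5+|\log_2u|)$.

**Theorem 3.** *Under Assumption 1, $\mathcal{IZP}$ with the default levels has the following properties.*

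*(a) For every $J$ with $\delta_J>0$,*
$$
\mathbf EN_i\le2+B_{|J|}\big(\delta_J,\ L+\log(1/w_J)+\psi(\delta_J)\big).
$$

*(b) If all $\delta'_\ell>0$, then $N_i\le2+\max_\ell N_{i\ell}$, where the marking times $N_{i\ell}$ satisfy*
$$
\mathbf EN_{i\ell}\le B_1\big(\delta'_\ell,\ L+\log(2s)+\psi(\delta'_\ell)\big).
$$

*In (b), and in (a) with $J=\{\ell\}$, the term $\psi(\delta)$ may be replaced by $\psi(\delta\sigma_\ell/\epsilon_\ell)$.*

*Proof.* Let $\delta$ be the relevant distance. In (3), retain only the level $2^\tau\in[\delta,2\delta)$. Its weight is at least $e^{-\psi(\delta)}$, so Lemma 4 gives (a) and (b).

For the last statement, condition on $S_\ell$ and retain the level $2^\tau\epsilon_\ell/S_\ell\in[\delta,2\delta)$. Here $S_\ell/\sigma_\ell$ is distributed as $|G|$, and $\mathbf E\big|\log_2|G|\big|\le2$. Hence $\mathbf E|\tau|\le|\log_2(\delta\sigma_\ell/\epsilon_\ell)|+3$. The negative logarithm of the weight is at most $\log3+2\log(2+|\tau|)$, and $B_1$ is increasing and concave in $x$. Jensen's inequality finishes the proof. ∎

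The last statement means that a mean within a few tolerance levels of its threshold pays no iterated-logarithm penalty, however small $\epsilon_\ell/\sigma_\ell$ is.

Pooling can increase the distance by any factor. Two constraints with $\delta_{\{1\}}=\delta_{\{2\}}=d>0$ and correlation $-\rho$ have $\delta_{\{1,2\}}^2=2d^2/(1-\rho)$.

### 4.4 Optimality of $\mathcal{IZP}$

Call a procedure *valid* if it terminates almost surely and has $\mathbf P\{\mathrm{CD}\}\ge1-\alpha$ on every problem with independent systems satisfying Assumption 1. It may randomize and may use the data of all systems in any way.

For $1\le m\le s$ and $\xi\ge4$, let $\mathcal C(m,\xi)$ consist of the unacceptable pairs $(y,\Sigma)$ such that $\delta:=\delta_{\{1,\dots,s\}}$ lies in $[1/\xi,1]$ and equals $\delta_J$ for some $J$ of size $m$. The worst-case cost of a procedure is
$$
\mathcal V=\max_i\ \sup\ I(\delta)\,\mathbf EN_i .
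$$
The supremum is over problems with independent systems in which system $i$ belongs to $\mathcal C(m,\xi)$ and has distance $\delta$. Put
$$
x_0=L+m\log\frac sm+\log\log\xi,\qquad
H=x_0+\frac m2\log\Big(1+\frac{x_0}m\Big),\qquad
\theta=4\alpha+3\sqrt{\alpha/k}.
$$

We first construct hard problems. Write $X_\ell=(Y_\ell-q_\ell+\epsilon_\ell)/\sigma$ for a constant $\sigma$ chosen below. For $v\ge0$ with $|v|\le1/2$, let $P_v$ be the law under which $X\sim N(v,\mathbf I-vv^\top)$. The law $P_0$ is desirable.

For $v\ne0$, the maximum defining $\delta$ is attained at $a=v$. Thus $\delta^2=|v|^2/(1-|v|^2)$, and $I_v:=I(\delta)$ lies in $[|v|^2/2,|v|^2]$. Writing $v^\top X/|v|=(\delta+G)/\sqrt{1+\delta^2}$ gives
$$
\log\frac{dP_v}{dP_0}=I_v+\zeta\quad\text{under }P_v, \tag{6}
$$
with $\zeta$ as in (4).

Let $d=\lfloor s/m\rfloor$ and $K=\lfloor\log_2\xi\rfloor-1$, and fix $m$ disjoint blocks of $d$ constraints. Under the prior $\Pi$, draw independently and uniformly a scale $\tau\in\{1,\dots,K\}$, an index $\ell_j$ in each block $j$, and amplitudes $u_j\in[1,2]$. With $c_\tau=2^{-\tau-1}$, set
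$$
v_{\ell_j}=c_\tau u_j/\sqrt m\quad(j=1,\dots,m),
$$
and set all other coordinates to zero. Then $c_\tau\le|v|\le2c_\tau$. Taking $\sigma\ge2\xi\sqrt m\max_\ell\epsilon_\ell$ places every such $P_v$ in $\mathcal C(m,\xi)$.

Give each system, independently, the law $P_0$ with probability $1/2$, and otherwise the law $P_v$ with $v\sim\Pi$. Run the procedure. Let $\Lambda_{i,v}$ be the likelihood ratio of $P_v$ to $P_0$ for the observations taken from system $i$, and let $\Lambda_i=\int\Lambda_{i,v}\,d\Pi$.

Choose $i$ uniformly, and let $\mathbf Q$ be the resulting law conditional on system $i$ being unacceptable. Under $\mathbf Q$ we drop the index $i$.

**Lemma 5.** *For every valid procedure and $z\ge1$, $\mathbf Q\{\Lambda\le z\}\le4\alpha+2ze^{-L}$.*

*Proof.* Given everything the procedure observes, the systems' parameters are independent, and system $i$ is unacceptable with odds $\Lambda_i$. Its decision is therefore wrong with conditional probability at least $\rho_i=\min\{1,\Lambda_i\}/(1+\Lambda_i)$. Validity gives
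$$
\alpha\ge\mathbf E\Big[1-\prod_i(1-\rho_i)\Big].
$$
In particular, $\mathbf P\{i\text{ is unacceptable},\ \Lambda_i<1\}\le\mathbf E\rho_i\le\alpha$.

Let $n_z$ count the systems with $1\le\Lambda_i\le z$. By concavity and Bernoulli's inequality,
$$
\alpha\ge\mathbf E\big[1-(1+1/z)^{-n_z}\big]
\ge\frac{\mathbf En_z}k\big[1-(1+1/z)^{-k}\big]
\ge\frac{\mathbf En_z}k\cdot\frac1{1+z/k}.
$$
Hence $\mathbf En_z/k\le\alpha+ze^{-L}$. Add the two bounds and divide by the prior probability $1/2$. ∎

**Theorem 4.** *Let $0<\alpha<1$, $1\le m\le s$, and $\xi\ge4$.*

*(a) With the equally weighted levels $2^{-\tau}$, $0\le\tau\le\lfloor\log_2\xi\rfloor$, procedure $\mathcal{IZP}$ satisfies*
$$
\mathcal V\le H+11m
$$
*simultaneously for all $m$.*

*(b) Suppose $\log\log\xi\le L$, and either $m=1$ or $m\log(s/m)\le L/1024$. Then every valid procedure satisfies*
$$
\mathcal V\ge(1-\theta)H-Cm,
$$
*where $C$ is an absolute constant.*

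*Proof.* (a) There are at most $3\log\xi$ levels, and one lies in $[\delta,2\delta)$. Lemma 4 applies with some $x\le x_0+2m+\log3\le x_0+3.1m$. Since $I(\delta)\le\frac12\log2$,
$$
I(\delta)\mathbf EN_i\le H+3.1m+\tfrac m2\log4.1+5m+\tfrac12(3m+2)\log2\le H+11m .
$$

(b) Below, $C$ denotes absolute constants. We may assume $\theta<1$ and $\mathcal V\le H$.

*Step 1: evidence at termination.* If $m\ge2$, put $L'=L$. If $m=1$, put $L'=L+\log s$ and make the following reduction.

Write $\Lambda=s^{-1}\sum_\ell\Lambda^{(\ell)}$, where $\Lambda^{(\ell)}$ is the mixture under $\Pi(\cdot\mid\ell_1=\ell)$. It depends only on coordinate $\ell$. The coordinates other than the true $\ell_1$ are standard normal. So $s^{-1}\sum_{\ell\ne\ell_1}\Lambda^{(\ell)}$ is a stopped nonnegative martingale with mean at most 1, and it exceeds $e^{L/2}$ with probability at most $e^{-L/2}$. By Lemma 5,
$$
\mathbf Q\{\Lambda^{(\ell_1)}\le z\}\le e^{-L/2}+\mathbf Q\{\Lambda\le z/s+e^{L/2}\}\le\theta+2ze^{-L'}.
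$$
When $m=1$, we henceforth regard $\ell_1$ as part of the data. We replace $\Pi$ by its conditional law, $\Lambda$ by $\Lambda^{(\ell_1)}$, and the block by $\{\ell_1\}$, so that $d=1$.

In both cases we now have
$$
\mathbf Q\{\Lambda\le z\}\le\theta+2ze^{-L'}\quad(z\ge1), \tag{7}
$$
together with $m\log d\le L'/1024$, $x_0\le3L'$, and $H\le4L'$. If $L'<2m$, the theorem is trivial, so assume $L'\ge2m$.

Since $\Lambda$ is a likelihood ratio, $\mathbf Q\{\Lambda\le e^{-x}\}\le e^{-x}$. Integrating this bound and (7) gives
$$
\mathbf E_{\mathbf Q}\log\Lambda\ge(1-\theta)L'-3 .
$$

*Step 2: reduction to estimation.* Given the parameters, the other systems' observations, and the procedure's randomization, $N$ is a stopping time for the chosen system. It has finite mean because $\mathcal V<\infty$. By (6) and Wald's identity,
$$
\mathcal V\ge\mathbf E_{\mathbf Q}[I_vN]=\mathbf E_{\mathbf Q}\log\Lambda+\mathbf E_{\mathbf Q}\log(\Lambda_v/\Lambda).
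$$
The ratio $\Lambda_v/\Lambda$ is the posterior density with respect to $\Pi$. Let $f\ge0$ be any function of the parameter and the data with $\int f\,d\Pi\le1$. Then $\mathbf E_{\mathbf Q}[\frac{1+f}2\Lambda/\Lambda_v]\le1$, and Jensen's inequality yields
$$
\mathcal V\ge(1-\theta)L'-4+\mathbf E_{\mathbf Q}(\log f)_+ . \tag{8}
$$

*Step 3: early stopping is rare.* Let $n_\tau=\lfloor L'/(32c_\tau^2)\rfloor\ge1$. Then
$$
n_\tau c_\tau^2\ge L'/64,\qquad L'/128\le n_\tau I_v\le L'/8,\qquad n_{\tau+1}\ge4n_\tau .
$$
Let $Z_r$ denote the partial sums of the variables $\zeta$ in (6). If $N<n_\tau$, then at least one of the following holds:
$$
\Lambda\le e^{L'/2},\qquad \Lambda/\Lambda_v>e^{L'/4},\qquad \max_{r\le n_\tau}Z_r>L'/8 .
$$
Bound these events by (7), Markov's inequality, and Kolmogorov's inequality with (4), respectively. This gives
$$
\mathbf Q\{N<n_\tau\}\le\theta+2e^{-L'/2}+e^{-L'/4}+16/L'\le\theta+19/L'. \tag{9}
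$$

*Step 4: choice of $f$.* Let $W$ be $\sqrt m/c_\tau$ times the mean of the first $n_\tau$ vectors $X$. Let $\hat\ell_j$ maximize $W_\ell$ over block $j$, and put $\omega^2=64m/L'$. Define
$$
f=\mathbb I\{N\ge n_\tau\}\,\frac{Kn_\tau}{2N}\prod_{j=1}^m\left[\frac{1+d\,\mathbb I\{\ell_j=\hat\ell_j\}}2\cdot\frac1\omega\,\phi\Big(\frac{u_j-W_{\ell_j}}\omega\Big)\right].
$$
Integrate over the $u_j$, then average over the $\ell_j$, and finally over $\tau$. This gives $\int f\,d\Pi\le\sum_{\tau:n_\tau\le N}n_\tau/(2N)\le2/3$.

On $\{N\ge n_\tau\}$ we have $\log f\ge a_0-\Delta$, where
$$
a_0=\log K+m\log d+\frac m2\log\frac{L'}m\in[0,2L'],
$$
$$
\Delta=\log\frac{2N}{n_\tau}+\sum_{j=1}^m\Big[\mathbb I\{\hat\ell_j\ne\ell_j\}\log d+\frac{(u_j-W_{\ell_j})^2}{2\omega^2}+4\Big].
$$
The first term of $\Delta$ is at most $2N/n_\tau$, whose mean is at most $256\mathcal V/L'\le C$.

For the other terms, compute $W$ from the full sequence of observations, whether or not they are all taken. Given $v$, each coordinate of $W$ is normal with variance at most $\omega^2$. Its mean is $u_j\ge1$ at $\ell_j$ and 0 elsewhere. Each quadratic term therefore has mean at most $1/2$, and
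$$
\mathbf Q\{\hat\ell_j\ne\ell_j\}\le d\,e^{-1/(8\omega^2)}=d\,e^{-L'/(512m)}\le1/d .
$$
Hence $\mathbf E_{\mathbf Q}[\Delta;\,N\ge n_\tau]\le Cm$. Together with (9), this gives $\mathbf E_{\mathbf Q}(\log f)_+\ge(1-\theta)a_0-Cm$. By (8),
$$
\mathcal V\ge(1-\theta)(L'+a_0)-Cm .
$$
Finally, $\log\xi\le3K$, $\lfloor s/m\rfloor\ge s/(2m)$, and $1+x_0/m\le4L'/m$. These imply $H\le L'+a_0+Cm$, which completes the proof. ∎

**Remark 2.** Under the conditions of (b), if $\theta H\le m$, the minimax cost is $H+O(m)$ with absolute constants. Some factor of the form $1-\theta$ is needed in general, because a valid procedure may guess without sampling with probability $\alpha/2$.

**Remark 3.** For $m=1$, there is no restriction on $k$ or $s$, and
$$
H=\log\frac{k\,s\,T^*}\alpha,\qquad T^*=\sqrt{1+x_0}\,\log\xi .
$$
Thus $ksT^*$ is the optimal counterpart of the Bonferroni count $k\sum_\ell T_\ell$. The factor $T^*$ has the same form as $\kappa''_\ell$ in Theorem 1.

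## 5. Numerical Results

The figures below are evaluations of our bounds. We ran no simulations. We use a setting of Zhou et al. (2025): $k=99$, $s=4$, $\alpha=0.05$, $\alpha_k=\alpha/k$, $q_\ell=0$, $\epsilon_\ell=0.02$, and identity covariance.

With $n_0=20$, their calibration requires $h^2\approx29.9$ for two levels per constraint, and $h^2\to\infty$ as levels are added. By Theorem 1, $h^2=41.6$ suffices for any number of levels in $[\epsilon_\ell,100\epsilon_\ell]$. For two levels, the gain from Theorem 1 is negligible.

Next consider their concentrated-means configuration with means $\pm0.5$. It has three groups of 33 systems, violating zero, two, and four constraints. We apply (5) with the default levels. For desirable systems, we bound the maximum of the four marking times by their sum.

| Violated constraints | $m$ | $\delta^2$ | Level $\gamma$ | $x$ | Bound on $\mathbf EN_i$ |
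|---|---|---|---|---|---|
| 0 | 1 | 0.2704 | 1 | 11.46 | $2+4\cdot129$ |
| 2 | 2 | 0.5408 | 1 | 12.97 | $2+91$ |
| 4 | 4 | 1.0816 | 2 | 13.48 | $2+69$ |

The expected total for $\mathcal{IZP}$ is therefore at most 22,506. Zhou et al. (2025) report simulated averages of 122,310 for the procedure of Batur and Kim, and 70,524 and 47,981 for two versions of $\mathcal{IZR}$. For $\mathcal{IZE}$ they report 27,408 (26,003 in their appendix). When the means are $\pm0.02$, the same calculation shows no gain.

## 6. Conclusions

The guarantee of $\mathcal{IZR}$ holds with an effective number of levels that is bounded in terms of their range, and the levels may be chosen from the data. Procedure $\mathcal{IZP}$ has the same guarantee and an explicit bound on its expected sample size. On unacceptable systems, it attains the minimax cost to the precision stated in Theorem 4.

We have not proved matching lower bounds for desirable or acceptable systems, or for $m\ge2$ when $m\log(s/m)>L/1024$. It also remains open whether the full benefit of pooling can be obtained in time polynomial in $s$.

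## References

Agrawal, S., A. Ram, and A. Ramdas. 2026. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

Andradóttir, S., and S.-H. Kim. 2010. Fully sequential procedures for comparing constrained systems via simulation. *Naval Research Logistics* 57.

Batur, D., and S.-H. Kim. 2010. Finding feasible systems in the presence of constraints on multiple performance measures. *ACM Transactions on Modeling and Computer Simulation* 20.

Cheng et al. 2025. As cited in Zhou et al. (2025).

Fan, W., L. J. Hong, and B. L. Nelson. 2016. Indifference-zone-free selection of the best. *Operations Research* 64.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.

Fellouris, G., and A. G. Tartakovsky. 2012. Nearly minimax one-sided mixture-based sequential tests. *Sequential Analysis* 31.

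Garivier, A., and E. Kaufmann. 2021. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis* 40. arXiv:1905.03495.

Kaufmann, E., W. M. Koolen, and A. Garivier. 2018. Sequential test for the lowest mean: From Thompson to Murphy sampling. *Advances in Neural Information Processing Systems* 31.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* 49.

Lai, T. L. 1976. On confidence sequences. *Annals of Statistics* 4.

Lerche, H. R. 1986. *Boundary Crossing of Brownian Motion*. Springer.

Lindon, M. 2026. Anytime-valid inference in linear models with clustered outcomes: Exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Lorden, G. 1976. 2-SPRT's and the modified Kiefer–Weiss problem of minimizing an expected sample size. *Annals of Statistics* 4.

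*Multivariate betting: Leveraging the covariance for sequential mean testing.* 2026. arXiv:2612.14533.

Pollak, M. 1978. Optimality and almost optimality of mixture stopping rules. *Annals of Statistics* 6.

Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.

Wang, H., and A. Ramdas. 2023. Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.

Wang, W., H. Wan, and X. Chen. 2024. Bonferroni-free and indifference-zone-flexible sequential elimination procedures for ranking and selection. *Operations Research* 72.

Zhao, J., and D. J. Eckman. 2026. One-shot screening of simulated systems for acceptability. arXiv:2609.04400.

Zhou, Y., S. Andradóttir, S.-H. Kim, and C. Park. 2025. Indifference-zone relaxation procedures for finding feasible systems. arXiv:2509.04514.
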